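# Anchored Vector Autoregressions and State Dependence beyond the Lag Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the backshifted vector autoregression (VAR) of Winkler (2026) estimates beyond its lag order, where it stops matching state-dependent local projections (LPs). With an endogenous state, its bias can be as large as the state dependence being measured, and it can rank the regimes of a threshold autoregression incorrectly. Controlling for the pre-shock lags in every prediction step removes the leading bias. In near-linear economies, the resulting anchored VAR recovers the difference between states up to a second-order error, uniformly over horizons. This holds under omitted lags and, with Gaussian shocks, under nonlinearity of unknown form. Its variance falls geometrically with the horizon. No smooth function of conditional means and covariances has a bias of smaller order unless it is at least as noisy as an LP.

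## 1 Introduction

Whether the effect of an observed shock $X_t$ depends on a binary state $S_{t-1}$ is usually judged from the coefficient $\Delta_h$ in the local projection

$$Y_{t+h}=X_t\,\theta_h(0)+S_{t-1}X_t\,\Delta_h+\text{error}.$$

Here $\Delta_h=\theta_h(1)-\theta_h(0)$ is the difference between the average effects in the two states.

Winkler (2026) shows that conventional state-dependent VARs need not estimate these effects. He proposes a backshifted VAR, which iterates one-step regressions that all condition on the pre-shock state. It needs no model of the state, and with $p$ lags it has the LP estimand at horizons $h\le p$. Its gain in precision, however, comes at longer horizons. There, equivalence rests on a high-level orthogonality condition. This paper asks whether the backshifted VAR can still be trusted at those horizons, and whether some other iterated estimator can. It makes three contributions.

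First, I characterize the bias of the backshifted VAR in economies that depart from a linear Gaussian VAR by a nonlinear term of size $\delta$. State dependence is then of order $\delta$, so a useful estimator must have a bias of smaller order. I give a necessary and sufficient condition for this. Exogenous states satisfy it. Threshold states violate it unless a particular covariance happens to be zero.

Second, I propose adding the pre-shock lags of the data as controls in every prediction step, and call the result the *anchored* VAR. It still matches the LP up to horizon $p$. At all horizons, its bias for $\Delta_h$ is at most a constant times $\delta^2$, for any predetermined state. With Gaussian shocks the nonlinearity may be unknown and discontinuous. With other shocks the result covers second-order approximations. In both cases the economy may also contain omitted lags of size $\delta$. The standard deviation of the estimator falls geometrically with the horizon, while that of the LP does not fall at all.

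Third, the order $\delta^2$ cannot be improved without giving up the whole gain in precision. Any smooth function of state-conditional means and covariances whose bias is always $o(\delta^2)$ has at least the variance of an LP.

*Literature.* The finite-lag equivalence of LPs and VARs is due to Plagborg-Møller and Wolf (2021), and its state-dependent version to Winkler (2026). Ludwig (2026) writes the LP as an iteration of VARs of increasing order. The anchored VAR keeps the oldest and the newest $p$ lags of those VARs and drops the ones in between.

The near-linear framework follows Schorfheide (2005) and Montiel Olea, Plagborg-Møller, Qian and Wolf (2026), who study linear misspecification. The latter show that a VAR estimate of an impulse response is robust to omitted lags only if it is as noisy as the LP. I find that the difference between states escapes this tradeoff at first order, and that the tradeoff returns at second order.

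Several ingredients are borrowed. Lag augmentation makes LPs robust in Montiel Olea and Plagborg-Møller (2021). Least squares with Gaussian regressors recovers average derivatives (Brillinger, 1982). Each anchored step resembles a surrogate index with pre-treatment covariates, whose bias also has a product form (Athey, Chetty, Imbens and Kang, 2019). Kallus and Uehara (2020) obtain second-order bias in Markov models by estimating nuisance functions nonparametrically, whereas the anchored VAR uses only linear regressions.

Gonçalves, Herrera, Kilian and Pesavento (2024), Kolesár and Plagborg-Møller (2025), David, Giacomini, Jiao and Wang (2026) and You (2026) study the interpretation of the LP estimand, which I take as the target.

*Outline.* Section 2 presents an example. Section 3 defines the estimators and characterizes the bias of backshifting. Section 4 establishes the properties of the anchored VAR, and Section 5 gives the lower bound. The propositions are proved in the appendices.

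## 2 Running Example and Overview of the Results

**Example.** Let $X_t$ and $u_t$ be independent standard normal white noises, and let

$$Y_t=\rho Y_{t-1}+\delta S_{t-1}(Y_{t-1}-c-\alpha)+aX_t+\sigma u_t,\qquad S_t=\mathbb I[Y_t>c]. \tag{1}$$

Think of $Y_t$ as the unemployment gap. Above the threshold $c>0$ it is more persistent, but crossing the threshold triggers a stabilizing policy of size $\delta\alpha$. Take $0<\rho<1$ and $a,\sigma>0$ with $a^2+\sigma^2=1-\rho^2$, so that $Y_t$ is standard normal when $\delta=0$. Let $\pi_0,\pi_1$ be the state probabilities in that case and $\varphi$ the standard normal density. Choose $\alpha$ so that $\alpha\varphi(c)(1/\pi_1-1/\pi_0)=4$.

The researcher uses the true state and the true lag order $p=1$. The table reports the difference between states implied by each method, divided by $a\delta$, in the limit as $\delta\to0$ and then $\rho\to1$. Appendix B has the calculation.

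| | Difference between states at horizon $h\ge1$ |
|---|:---:|
| True effect and LP | $-h$ |
| VAR with the state held fixed | $h$ |
| Backshifted VAR | $h-2$ |
| Anchored VAR | $-h$ |

For any $h\ge3$, the backshifted VAR therefore has the wrong sign if $\rho$ is close enough to one and $\delta>0$ is then small enough.

The reason is that the shock works through two channels. It is propagated by the slope of the current regime, and it pushes some histories across the threshold. After its first step, the backshifted VAR estimates propagation by comparing histories that began in the same state. With persistent data, those histories differ mainly because their starting points differed. All starting points lie on one side of the threshold, so the comparison reveals the regime slope and misses the crossing.

Controlling for the starting point leaves only the variation created from the shock date onward. That variation moves the economy across the threshold in the same way as the shock does.

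## 3 Backshifted and Anchored Vector Autoregressions

### 3.1 The Two Estimands

The data are $\boldsymbol y_t=(X_t,y_t')'$, where $y_t\in\mathbb R^n$ has first element $Y_t$. Stack $p$ lags in $W_t=(\boldsymbol y_t',\dots,\boldsymbol y_{t-p+1}')'$ and write $Y_t=e'W_t$. The data and the state are stationary with finite second moments. The shock has mean zero and unit variance and is independent of the past.

Set the shock date to zero, and let $\mathbb E_s$ condition on $S_{-1}=s$, an event of probability $\pi_s$. The LP estimand is

$$\theta_h(s)=\mathbb E_s[X_0Y_h].$$

Fix a vector $C$ of pre-shock controls. Conditional on $S_{-1}=s$, run the following regressions:

1. Regress $W_0$ on $(X_0,C)$, and call the coefficient on $X_0$ $r_0$.
2. For $k\ge1$, regress $W_k$ on $(W_{k-1},C)$, and call the coefficient on $W_{k-1}$ $\Pi_k(s)$. Controls that already appear in $W_{k-1}$ are not repeated.

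The iterated response is $e'r_h$, where $r_k=\Pi_k(s)r_{k-1}$.

The choice $C=1$ gives the **backshifted** estimand $\theta^b_h(s)$, with the state-specific constant that Winkler (2026) uses in estimation. The choice $C=(1,W_{-1}')'$ defines the **anchored** estimand $\theta^a_h(s)$. The corresponding differences between states are $\Delta^b_h$ and $\Delta^a_h$. The estimators run the same regressions by least squares over all shock dates $t\le T$ with $S_{t-1}=s$.

### 3.2 Near-Linear Economies

Let $\varepsilon_t=(X_t,u_t')'$ with $u_t\in\mathbb R^n$, and suppose

$$y_t=BW_{t-1}+aX_t+Hu_t+\delta v_t,\qquad\delta\ge0 .$$

In companion form,

$$W_t=\Pi W_{t-1}+A\varepsilon_t+\delta Jv_t, \tag{2}$$

where $J$ places a vector in the $y_t$ block and $A=(a_0,\,JH)$. The *linear economy* is the case $\delta=0$. Its responses are $a_k=\Pi^ka_0$ and $\psi_k'=e'\Pi^kJ$. Let $Z_t$ be an exogenous process, which need not be observed.

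**Assumption 1.** The spectral radius of $\Pi$ is below one, $H$ is nonsingular, and $\pi_0,\pi_1\ge\underline\pi>0$. The process $(\varepsilon_t,W_t,v_t,S_t,Z_t)$ is strictly stationary, ergodic and adapted to a filtration $\mathcal F_t$. Every $\mathcal F_t$ contains the entire path of $Z$. The vector $\varepsilon_t$ has mean zero and identity covariance matrix and is independent of $\mathcal F_{t-1}$.

The departure from linearity takes one of two forms. In both, $M$ is a constant, and matrices $D_\ell$ with $\sum_{\ell\ge1}\|D_\ell\|\le M$ represent omitted lags.

**Assumption G** (Gaussian shocks). The vector $\varepsilon_t$ is Gaussian and

$$v_t=g(W_{t-1},Z_t)+G(W_{t-1},Z_t)\varepsilon_t+\sum_{\ell\ge1}D_\ell\varepsilon_{t-\ell},$$

where $g$ and $G$ are measurable, $|g(w,z)|\le M(1+|w|)$ and $\|G\|\le M$.

**Assumption Q** (quadratic nonlinearity).

$$v_t=g(W_{t-1},\varepsilon_t)+\sum_{\ell\ge1}D_\ell\varepsilon_{t-\ell}+\delta\tilde v_t,$$

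where $g$ is a polynomial of degree at most two. Its coefficients and the $L^8$ norms of $\varepsilon_t$, $W_t$ and the remainder $\tilde v_t$ are at most $M$.

Assumption G covers threshold, smooth-transition and Markov-switching VARs, whether or not their regime is the researcher's state. Assumption Q covers second-order approximations in the variables $W_t$, such as those of Aruoba, Bocola and Schorfheide (2017).

A *fixed design* is a family of economies satisfying Assumptions 1 and G in which only $\delta$ varies, and in which $S_t$ is a fixed measurable function of $(W_t,Z_t)$.

Both estimators can be viewed as updating a guess of the shock. Let $\hat X_{0|0}=X_0$, and let $\hat X_{0|k}$ be the projection of $\hat X_{0|k-1}$ on $(W_k,C)$ under $\mathbb E_s$. The error of this guess is $R_k=X_0-\hat X_{0|k}$.

**Lemma 1.** *For either choice of controls, $r_k=\mathbb E_s[\hat X_{0|k}W_k]$, and $e'r_h=\theta_h(s)$ for $h\le p$. If also (2) and Assumption 1 hold, then*

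$$r_h-\mathbb E_s[X_0W_h]=-\delta\sum_{k=p}^{h-1}\Pi^{h-1-k}J\,\mathbb E_s[R_kv_{k+1}]. \tag{3}$$

*Proof.* Every $\hat X_{0|k}$ is orthogonal to $C$, because $X_0$ is. Since $\hat X_{0|k-1}$ lies in the span of $(W_{k-1},C)$,

$$\mathbb E_s[\hat X_{0|k}W_k]=\mathbb E_s[\hat X_{0|k-1}W_k]=\Pi_k(s)\,\mathbb E_s[\hat X_{0|k-1}W_{k-1}].$$

Together with $r_0=\mathbb E_s[X_0W_0]$, this proves the first claim. For $k<p$ the vector $W_k$ contains $X_0$, so $R_k=0$, which proves the second. Finally, (2) gives

$$\mathbb E_s[R_kW_k]=\mathbb E_s[R_{k-1}W_k]=\Pi\,\mathbb E_s[R_{k-1}W_{k-1}]+\delta J\,\mathbb E_s[R_{k-1}v_k].$$

Iterating yields (3). ∎

### 3.3 When Is Backshifting Enough?

Bars denote quantities in the linear economy. Let $m_k(w)=\bar{\mathbb P}[S_{-1}=1\mid W_k=w]$.

**Proposition 1.** *In a fixed design without omitted lags, $\theta^b_h(s)-\theta_h(s)=\delta\beta_h(s)+o(\delta)$, where*

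$$\beta_h(s)=-\sum_{k=p}^{h-1}\psi_{h-1-k}'\,\bar{\mathbb E}_s\big[\bar R_k\,g(W_k,Z_{k+1})\big]$$

*and $\bar R_k$ is the residual from projecting $X_0$ on $(1,W_k)$ under $\bar{\mathbb E}_s$. Moreover:*

*(i) If $S_t$ depends only on $Z_t$, then $\beta_h(s)=0$.*

*(ii) The coefficients $\beta_h(s)$ vanish for both states, all $h\le\bar h$ and all $g=g(w)$ if and only if $m_k$ is constant in the direction $a_k$ for $k=p,\dots,\bar h-1$.*

*(iii) If $S_t=\mathbb I[q'W_t>c]$, the condition on $m_k$ is equivalent to*

$$\kappa_k\equiv\overline{\operatorname{Cov}}\big(q'W_{-1},\ \bar{\mathbb E}[X_0\mid W_k]\big)=0 .$$

*If $\kappa_p\ne0$, there is a bounded Lipschitz $g$ with $\beta_{p+1}(1)>0>\beta_{p+1}(0)$.*

The condition in (ii) says that moving the data along the impulse response must convey no information about the pre-shock state. It fails when the shock can be mistaken for a difference in initial conditions. Part (iii) shows that the resulting biases need not cancel between states.

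**Example (continued).** In model (1), $\kappa_k=a\rho^{2k+1}/(1-a^2)$, so the condition fails for every $k\ge1$.

## 4 Robustness and Precision of the Anchored VAR

The next result allows any state that is known before the shock.

**Proposition 2.** *Let Assumption 1 and either Assumption G or Assumption Q hold. There are constants $K$ and $\delta_0>0$, depending only on $(\Pi,A,M,\underline\pi)$, such that for $\delta\le\delta_0$ and both states,*

$$\sup_{h\ge0}\big|\theta^a_h(s)-\theta_h(s)-\delta\tau_h\big|\le K\delta^2 .$$

*The numbers $\tau_h$ do not depend on the state, so*

$$\sup_{h\ge0}|\Delta^a_h-\Delta_h|\le2K\delta^2 .$$

*If there are no omitted lags and all third moments of $\varepsilon_t$ vanish, then $\tau_h=0$.*

The proof rests on (3). With the anchor, $R_k$ is approximately the residual from projecting $X_0$ on the part of $W_k$ generated from date zero onward. This residual is independent of the pre-shock state, so omitted lags bias both states equally. With Gaussian shocks it is also independent of $W_k$ in the linear economy, and hence uncorrelated with every nonlinear function of $W_k$.

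**Remark 1.** In linear Gaussian economies the cancellation is exact, however severe the lag truncation. Let $\boldsymbol y_t$ be any stationary Gaussian process with $X_t$ independent of the past, and let $S_t$ be a function of $W_t$. The anchored estimand depends only on the covariances of the residuals from regressing $W_0,W_1,\dots$ on $(1,W_{-1})$. These residuals are independent of $W_{-1}$, so $\Delta^a_h=\Delta_h=0$ for all $h$.

**Remark 2.** The proof uses only that $\mathbb E_s$ reweights by a bounded, nonnegative, $\mathcal F_{-1}$-measurable variable. Proposition 2 therefore also holds for continuous states when the regressions use logistic weights or kernel weights with a fixed bandwidth.

To state the sampling properties, define

$$\Sigma_k=\sum_{j=0}^k\Pi^jAA'(\Pi^j)',\qquad x_k=\begin{cases}1,&k<p,\\ (a_k'\Sigma_k^{-1}a_k)^{1/2},&k\ge p.\end{cases}$$

The matrix $\Sigma_k$ is nonsingular for $k\ge p-1$, because $H$ is.

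**Proposition 3.** *Consider a fixed design, with omitted lags allowed, and let $\delta=O(T^{-1/2})$. For each $h$,*

$$\sqrt T(\hat\Delta^a_h-\Delta_h)\ \to_d\ N(0,V_h).$$

*The variance does not depend on $g$, $G$ or the $D_\ell$, and*

$$V_h\le\Big(\frac1{\bar\pi_0}+\frac1{\bar\pi_1}\Big)\Big(\sum_{k=0}^hx_{k-1}\,|e'\Pi^{h-k}A|\Big)^2 . \tag{4}$$

*In particular, $V_h=O(\lambda^{2h})$ for every $\lambda$ above the spectral radius of $\Pi$.*

The rate $T^{-1/2}$ is the one at which Montiel Olea et al. (2026) establish the tradeoff between precision and robustness. Their result concerns the level of a response, and the anchored levels do carry the bias $\delta\tau_h$. The difference between states is correctly centered, although its variance tends to zero with the horizon.

For comparison, take the LP with controls $(1,W_{-1},X_1,\dots,X_h)$. In the linear economy its residual is $\sum_{k=0}^h\psi_{h-k}'Hu_k$, and its estimate of $\Delta_h$ has asymptotic variance

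$$V_h^{LP}=\Big(\frac1{\bar\pi_0}+\frac1{\bar\pi_1}\Big)\sum_{k=0}^h|H'\psi_k|^2 .$$

Leaving out the future shocks does not lower this variance.

**Example (continued).** Let $\rho=0.8$, and let the shock account for a tenth of the innovation variance of $Y_t$. At $h=16$, the bound (4) puts the asymptotic standard deviation of the anchored VAR below 13 percent of that of the LP, for every threshold.

## 5 Can the Bias Be Reduced Further?

Fix $L\ge\max(h,p)$. Let $\mu$ collect the first and second moments of $(\boldsymbol y_{-L},\dots,\boldsymbol y_L)$ conditional on each value of $S_{-1}$, and let $\hat\mu$ be its sample analog. The LP, the fixed-state VAR, the backshifted VAR, the anchored VAR and any fixed average of them have the form $\Phi(\hat\mu)$. The lower bound holds even for an exogenous state and without omitted lags.

**Proposition 4.** *Fix a Gaussian linear economy in which $\Pi$ has a nonzero eigenvalue, and fix the law of an exogenous state. Let $\Phi$ be differentiable at $\bar\mu$. Suppose that*

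$$\Phi(\mu)-\Delta_h=o(\delta^2)$$

*in every fixed design that has this linear part, this state and no omitted lags. Then, in the linear economy, $\sqrt T(\Phi(\hat\mu)-\Delta_h)$ is asymptotically normal with variance at least $V_h^{LP}$.*

The LP attains the bound. Since $V_h<V_h^{LP}$ at long horizons, the order $\delta^2$ in Proposition 2 is sharp.

The proof builds on the mechanism in Winkler's (2026) running example, the co-movement of impact and propagation. Co-movement between the impact today and propagation $\ell$ periods later can change the second moments just as an omitted lag of size $\delta^2$ would. An estimator that is immune to it must use all the information that the LP uses, and so inherits its noise.

## 6 Conclusion

Backshifting the state reconciles VARs with LPs up to the lag order. Beyond it, an endogenous state can create a bias of the same order as the object of interest. Holding the pre-shock lags fixed as well reduces the bias of the estimated state dependence to second order. No smooth estimator based on conditional means and covariances does better while remaining more precise than the LP.

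The guarantees beyond the lag order concern economies near a linear VAR, and they require the nonlinearity to act through the included lags or through exogenous variables. Arbitrary nonlinearity requires Gaussian shocks. Anchoring also discards variation across initial conditions, so no gain in precision is claimed at short horizons or near a unit root. Finite-sample performance remains to be studied.

# Appendices

Throughout, $K$ is a generic constant depending only on $(\Pi,A,M,\underline\pi)$, and $\delta$ is small. Conditioning on the state raises an $L^r$ norm $\|\cdot\|_r$ by a factor of at most $1/\underline\pi$.

## A Moment Bounds and Continuity

**Lemma 2.** *Under Assumptions 1 and G, $\|W_t\|_8+\|v_t\|_8\le K$. In a fixed design, let $\bar W_t=\sum_{j\ge0}\Pi^jA\varepsilon_{t-j}$, and let $\bar S_t$ and $\bar v_t$ be $S_t$ and $v_t$ evaluated at $\bar W$. Then $(W_t,S_t,v_t)-(\bar W_t,\bar S_t,\bar v_t)\to0$ in $L^4$ as $\delta\to0$.*

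*Proof.* Choose a norm $|\cdot|_*$ in which $\Pi$ is a contraction. For small $\delta$, (2) gives $|W_t|_*\le\lambda|W_{t-1}|_*+\omega_t$ with $\lambda<1$ and $\|\omega_t\|_8\le K$. Iterating backward and using stationarity bounds $\|W_t\|_8$, and hence $\|v_t\|_8$. It follows that $\|W_t-\bar W_t\|_8\le K\delta$.

Given $\mathcal F_{t-1}$, the vector $\boldsymbol y_t$ is Gaussian with covariance matrix bounded below. So, given $Z$, both $W_t$ and $\bar W_t$ have densities bounded by $K$. On a bounded set of $w$, any measurable $f(w,z)$ can be approximated in measure by finite sums $\sum_if_i(w)\mathbb I[z\in E_i]$ with uniformly continuous $f_i$. The measure here is the product of Lebesgue measure and the law of $Z$. The density and moment bounds make this approximation uniform in $\delta$. Therefore $f(W_t,Z)-f(\bar W_t,Z)\to0$ in probability.

Apply this to $g$, $G$ and the state rule. The $L^8$ bounds turn convergence in probability into convergence in $L^4$. ∎

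## B Proof of Proposition 1

For $k\ge p$, $\overline{\operatorname{Var}}_s(W_k)\succeq\Sigma_k\succ0$. By Lemma 2, the projection coefficients and the expectations in (3) therefore converge to their values in the linear economy. There, (3) shows that $R_k$ is orthogonal to $W_k$, so $R_k=\bar R_k$. The term $G\varepsilon_{k+1}$ is uncorrelated with $R_k$. This proves the expansion.

The rest of the proof takes place in the linear economy, and bars are dropped.

*(i)* The pair $(X_0,W_k)$ is Gaussian and independent of $Z$. Hence $R_k$ has mean zero and is independent of $(W_k,Z)$.

*(ii)* Take $g=(f,0,\dots,0)'$ with $f$ bounded and Lipschitz. For small $\delta$, (2) is then a contraction and has a stationary solution. Since $\psi_0=(1,0,\dots,0)'$, induction on $h$ shows that the $\beta_h(s)$ vanish only if $\mathbb E_s[R_kf(W_k)]=0$ for $k=p,\dots,\bar h-1$. They therefore vanish for all $g$ if and only if $\mathbb E_s[R_k\mid W_k]=0$ for these $k$. This says that $\mathbb E_s[X_0\mid W_k]$ is affine in both states.

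Let $p_s$ be the density of $W_k$ in state $s$. It is smooth and positive, being a convolution with $N(0,\Sigma_k)$. Gaussian integration by parts in $X_0$ gives

$$\mathbb E_s[X_0\mid W_k=w]=-a_k'\nabla\log p_s(w). \tag{5}$$

By Bayes' rule, $p_1$ and $p_0$ are proportional to the unconditional Gaussian density times $m_k$ and $1-m_k$, respectively. If $m_k$ is constant in the direction $a_k$, then (5) is affine in both states.

Conversely, suppose (5) is affine in both states. Along any line in the direction $a_k$, both $\log m_k$ and $\log(1-m_k)$ are then strictly negative polynomials. If $\log m_k$ were not constant, it would tend to $-\infty$. Then $\log(1-m_k)$ would be a polynomial tending to zero, hence identically zero, a contradiction.

*(iii)* Normalize $Q=q'W_{-1}$ to have unit variance. Put $\Gamma=\operatorname{Var}(W_k)$ and $\varrho=\operatorname{Cov}(W_k,Q)$. For $k\ge p$ the pair $(W_k,W_{-1})$ is nondegenerate, so $\varrho'\Gamma^{-1}\varrho<1$. Thus $m_k(w)$ is a strictly increasing function of $\varrho'\Gamma^{-1}w$. It is constant in the direction $a_k$ exactly when $\varrho'\Gamma^{-1}a_k=\kappa_k$ is zero.

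Now let $k=p$ and $\kappa_p\ne0$. Write $W_p=\varrho Q+N$, where $(N,X_0)$ is Gaussian and independent of $Q$. With $\sigma_s^2=\operatorname{Var}_s(Q)$, the covariance matrix of $W_p$ in state $s$ is $\Gamma-(1-\sigma_s^2)\varrho\varrho'$. By the Sherman–Morrison formula, $R_p$ equals $-\lambda_sQ$ plus an affine function of $(N,X_0)$, where

$$\lambda_s=\frac{\kappa_p}{1-(1-\sigma_s^2)\varrho'\Gamma^{-1}\varrho}.$$

Both $\lambda_0$ and $\lambda_1$ have the sign of $\kappa_p$.

Because $R_p$ is orthogonal to $(1,W_p)$, the moment $\mathbb E_s[R_p(\varrho'W_p)^2]$ is a joint third cumulant. Only $Q$ contributes to it, so it equals $-\lambda_s|\varrho|^4$ times the third cumulant of $Q$ in state $s$.

Let $\Lambda(x)=\varphi(x)/\int_x^\infty\varphi$. Differentiating the cumulant generating function shows that this third cumulant is $\Lambda''(c)$ in state 1 and $-\Lambda''(-c)$ in state 0. Sampford (1953) proves that $\Lambda''>0$ everywhere, so the two moments have opposite signs. The function $f(w)=\operatorname{sign}(\kappa_p)\min\{(\varrho'w)^2,\bar f\}$ with $\bar f$ large, rescaled if necessary, has the required property. ∎

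*Calculation for the example.* Here $g(y)=\mathbb I[y>c](y-c-\alpha)$. By (2) and Lemma 2,

$$\theta_h(s)=a\rho^h+\delta\sum_{k=0}^{h-1}\rho^{h-1-k}\,\bar{\mathbb E}_s[X_0g(Y_k)]+o(\delta).$$

By (3), $\theta^b_h(s)$ has the same expansion with $\hat X_{0|k}$ in place of $X_0$.

The density of $Y_k$ at $c$ in state $s$ is $\varphi(c)\bar{\mathbb P}[S_{-1}=s\mid Y_k=c]/\pi_s$. Integration by parts therefore gives, as $\rho\to1$,

$$\frac{\bar{\mathbb E}_s[X_0g(Y_k)]}{a\rho^k}=\bar{\mathbb P}_s[Y_k>c]-\frac{\alpha\varphi(c)}{\pi_s}\bar{\mathbb P}[S_{-1}=s\mid Y_k=c]\ \longrightarrow\ s-\frac{\alpha\varphi(c)}{2\pi_s}.$$

The difference between states is $1-2=-1$ per step, which gives $-h$.

For $k\ge1$, the backshifted guess is $\hat X_{0|k}=a\rho^k(Y_k^*-\bar{\mathbb E}_sY_k^*)/\overline{\operatorname{Var}}_s(Y_k^*)$, where $Y_k^*=Y_k-aX_k$. Hence $\bar{\mathbb E}_s[\hat X_{0|k}g(Y_k)]/(a\rho^k)$ is the slope from regressing $g(Y_k)$ on $Y_k^*$ in state $s$. As $\rho\to1$, this tends to the slope of $g(Y_{-1})$ on $Y_{-1}$ in that state, which is $s$. The backshifted difference is thus $-1+(h-1)=h-2$.

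The fixed-state difference is $a[(\rho+\delta)^h-\rho^h]$. The anchored entry follows from Proposition 2.

## C Proof of Proposition 2

All bounds below are uniform in $k$. Under either assumption, $\|W_t\|_8+\|v_t\|_4\le K$. Since $\sum_k|\psi_k|<\infty$, it suffices by (3) to show that, for $k\ge p$, $\mathbb E_s[R_kv_{k+1}]$ is within $K\delta$ of a vector that does not depend on the state. That vector must also vanish when there are no omitted lags and no third moments.

*Step 1: the residual.* Define

$$\xi_k=\sum_{j=0}^k\Pi^{k-j}A\varepsilon_j,\qquad\tilde W_k=\Pi^{k+1}W_{-1}+\xi_k .$$

By (2), $\|W_k-\tilde W_k\|_4\le K\delta$. For $k\ge p$, let $\gamma_k=\Sigma_k^{-1}a_k$ and $\tilde R_k=X_0-\gamma_k'\xi_k$. The variables $\tilde R_k$ and $\xi_k$ have mean zero, are uncorrelated, and are jointly independent of $\mathcal F_{-1}$. Both $\Sigma_k$ and $\Sigma_k^{-1}$ are bounded.

Let $U_k$ be the residual from projecting $W_k$ on $(1,W_{-1})$. Then $\|U_k-\xi_k\|_2\le K\delta$. Because $\hat X_{0|k}$ is orthogonal to the controls, Lemma 1 gives

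$$\hat X_{0|k}=r_k'\,\mathbb E_s[U_kU_k']^{-1}U_k .$$

Projections do not increase norms, so $\|R_j\|_2\le2$ for all $j$. Equation (3) then implies $|r_k-a_k|\le K\delta$. Hence $\|R_k-\tilde R_k\|_2\le K\delta$, and

$$\mathbb E_s[R_kv_{k+1}]=\mathbb E_s[\tilde R_kv_{k+1}]+O(\delta).$$

*Step 2: omitted lags.* Since $\tilde R_k$ is centered and $(\varepsilon_0,\dots,\varepsilon_k)$ is independent of $\mathcal F_{-1}$, the omitted lags contribute $\sum_{\ell=1}^{k+1}D_\ell\,\mathbb E[\tilde R_k\varepsilon_{k+1-\ell}]$. This does not depend on the state.

*Step 3: nonlinearity under Assumption Q.* The remainder $\delta\tilde v_{k+1}$ contributes $O(\delta)$. Integrating out $\varepsilon_{k+1}$ replaces $g$ by a quadratic function $g^*(W_k)$. Hölder's inequality gives $\|g^*(W_k)-g^*(\tilde W_k)\|_2\le K\delta$.

Expand $g^*(\tilde W_k)$ in powers of $\xi_k$. The constant and linear terms have $\mathcal F_{-1}$-measurable coefficients and are uncorrelated with $\tilde R_k$. The quadratic term has nonrandom coefficients. Its contribution is a linear combination of third moments of $\varepsilon_t$ that does not depend on the state.

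*Step 4: nonlinearity under Assumption G.* The term $G\varepsilon_{k+1}$ contributes zero. It remains to show that $\mathbb E_s[\tilde R_kg(W_k,Z_{k+1})]=O(\delta)$, without using continuity of $g$.

The tool is the following bound. Let $|f(x)|\le(b+|x|)^2$ with $b\ge1$, and let $\Omega_0,\Omega_1$ lie in a fixed compact set of positive definite matrices. Differentiating the Gaussian density along the segment between two parameter values gives

$$\Big|\int f\,dN(\nu_1,\Omega_1)-\int f\,dN(\nu_0,\Omega_0)\Big|\le K\big(|\nu_1-\nu_0|+\|\Omega_1-\Omega_0\|\big)(b+|\nu_0|+|\nu_1|)^2. \tag{6}$$

Put $N=X_0+\gamma_k'\Pi^{k+1}W_{-1}$, so that $\tilde R_k=N-\gamma_k'\tilde W_k$. Define the $\mathcal F_0$-measurable random functions

$$F_0(w)=(N-\gamma_k'w)\,g(w,Z_{k+1}),\qquad F_{j+1}(w)=\int F_j(\Pi w+Ax)\,dN(0,I)(x).$$

For $j\le p$, $|F_j(w)|\le K(1+|N|+|w|)^2$. By Step 1,

$$\mathbb E_s[\tilde R_kg(W_k,Z_{k+1})]=\mathbb E_sF_0(W_k)+O(\delta).$$

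Gaussianity makes $\tilde R_k$ independent of $(\xi_k,\mathcal F_{-1})$. Since $k\ge p$, it follows that

$$\mathbb E_sF_p(\tilde W_{k-p})=\mathbb E_sF_0(\tilde W_k)=0 .$$

For $j<p$, let $i=k-j\ge1$. Write $W_i=\Pi W_{i-1}+A\varepsilon_i^*$, where $\varepsilon_i^*=\varepsilon_i+\delta(0,(H^{-1}v_i)')'$. Given $\mathcal F_{i-1}$, the vector $\varepsilon_i^*$ is Gaussian. Its mean has $L^4$ norm at most $K\delta$, and its covariance matrix is within $K\delta$ of $I$. By (6) and Hölder's inequality,

$$|\mathbb E_sF_j(W_{k-j})-\mathbb E_sF_{j+1}(W_{k-j-1})|\le K\delta .$$

Summing over $j<p$ gives $\mathbb E_sF_0(W_k)=\mathbb E_sF_p(W_{k-p})+O(\delta)$.

Finally, $F_p(w)=\int F_0\,dN(\Pi^pw,\Sigma_{p-1})$. Applying (6) once more, together with $\|W_{k-p}-\tilde W_{k-p}\|_4\le K\delta$, yields

$$|\mathbb E_sF_p(W_{k-p})-\mathbb E_sF_p(\tilde W_{k-p})|\le K\delta .$$

The second expectation is zero, which completes the proof. ∎

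## D Proof of Proposition 3

Let $\hat{\mathbb E}_s$ average over the shock dates in state $s$. The algebra of Lemma 1 also holds for sample projections. The initial guess $\check X_{0|0}$ is now the sample residual of $X_0$ on $C$, divided by its mean square. With $\check X_{0|k}$ the subsequent sample guesses, (2) gives

$$\hat r_0=a_0+JH\,\hat{\mathbb E}_s[\check X_{0|0}u_0]+\delta J\,\hat{\mathbb E}_s[\check X_{0|0}v_0],$$

$$\hat r_k=\Pi\hat r_{k-1}+A\,\hat{\mathbb E}_s[\check X_{0|k-1}\varepsilon_k]+\delta J\,\hat{\mathbb E}_s[\check X_{0|k-1}v_k].$$

The population recursion is the same without the middle terms.

By Lemma 2, sample second moments of the regressors and $v$ differ from their counterparts in the linear economy by $o_p(1)$. By the ergodic theorem they have the same limits as the population moments. The limiting Gram matrices are nonsingular, because the distinct nonconstant regressors have a joint density. Two conclusions follow. First, the $v$ terms differ from their population values by $o_p(\delta)=o_p(T^{-1/2})$. Second, the coefficients of $\check X_{0|k}$ converge to those of $X_0$ for $k<p$ and to those of $\gamma_k'\xi_k$ for $k\ge p$. Denote this limiting guess, for shock date $t$, by $X^*_{t|t+k}$.

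The middle terms are linear combinations of averages of martingale differences. Each is a product of the state indicator, a regressor and an innovation. Replacing these by their counterparts in the linear economy changes the averages by $o_p(T^{-1/2})$, because the discrepancies are martingale differences with vanishing variance.

Let $\chi_t=\bar S_{t-1}/\bar\pi_1-(1-\bar S_{t-1})/\bar\pi_0$. Collecting terms by the date of their last innovation,

$$\sqrt T(\hat\Delta_h^a-\Delta_h^a)=\frac1{\sqrt T}\sum_{t=1}^T\Big(\chi_tX_t\psi_h'Hu_t+\sum_{k=1}^h\chi_{t-k}X^*_{t-k|t-1}\,e'\Pi^{h-k}A\varepsilon_t\Big)+o_p(1).$$

The summands are stationary, ergodic, square-integrable martingale differences of the linear economy, so the central limit theorem applies. By Proposition 2, $\sqrt T(\Delta^a_h-\Delta_h)\to0$.

Within each term the three factors are independent. Also $\mathbb E\chi_t^2=1/\bar\pi_0+1/\bar\pi_1$ and $\|X^*_{t|t+k}\|_2=x_k$. Minkowski's inequality then gives (4). Both $x_k$ and $\|\Pi^k\|$ are $O(\lambda^k)$ for every $\lambda$ above the spectral radius, which gives the last claim. ∎

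## E Proof of Proposition 4

With $\chi_t$ as in Appendix D, $\Delta_h=\mathbb E[\chi_0X_0Y_h]$ is a linear function of $\mu$. Let $\Psi(\mu)=\Phi(\mu)-\Delta_h$. The design with $v_t=0$ shows that $\Psi(\bar\mu)=0$.

*Step 1: $\Psi$ is insensitive to state-dependent omitted lags.* Fix $\ell\in\{0,\dots,h\}$ and $c\in\mathbb R^n$. Adding $\nu c\,\chi_{t-\ell}X_{t-\ell}$ to the equation for $y_t$ in the linear economy changes the data to $\bar W_t+\nu\dot W_t$, where

$$\dot W_t=\sum_{j\ge0}\Pi^jJc\,\chi_{t-j-\ell}X_{t-j-\ell}.$$

Let $\dot\mu$ be the derivative of the moments at $\nu=0$. I claim that

$$\nabla\Psi(\bar\mu)'\dot\mu=0. \tag{7}$$

For $\ell=0$ this perturbation is itself an admissible design, so (7) follows from the hypothesis.

Let $\ell\ge1$. The columns of $J,\Pi J,\dots,\Pi^{p-1}J$ span the vectors whose $X$ entries are zero, and $\Pi^p$ maps every vector into that subspace. If $\Pi^{\ell-1}J$ were zero, $\Pi$ would therefore be nilpotent, which is excluded. So there are vectors $b$ and $d$ with $d'\Pi^{\ell-1}Jb=1$.

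Let $\eta_t$ and $\eta_t^*$ be i.i.d. fair signs, independent of each other and of everything else. Include them, the state and the required lags in $Z_t$. Consider the two designs

$$v_t=\pm\,b\,\chi_t(\eta_tX_t+\eta_t^*)+c\,\big(\eta_{t-\ell}\,d'W_{t-1}-\eta^*_{t-\ell}\,d'a_{\ell-1}\big).$$

Both satisfy Assumption G without omitted lags. For small $\delta$, (2) is a contraction. Its stationary solution is $\bar W_t+\delta W_t^{(1)}+\delta^2W_t^{(2)}+O(\delta^3)$ in $L^2$, with

$$W^{(1)}_t=\sum_{j\ge0}\Pi^jJ\bar v_{t-j},\qquad W^{(2)}_t=\sum_{j\ge0}\Pi^jJc\,\eta_{t-j-\ell}\,d'W^{(1)}_{t-j-1}.$$

Averaging over the signs sends $W_t^{(1)}$ to zero. The only term of $d'W^{(1)}_{t-1}$ that contains $\eta_{t-\ell}$ is $\pm\chi_{t-\ell}\eta_{t-\ell}X_{t-\ell}$. Averaging over the signs therefore sends $W^{(2)}_t$ to $\pm\dot W_t$.

Given the path of the state, $\bar v_t$ is serially uncorrelated. Indeed, only dates $\ell$ apart share a sign, and their covariance is

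$$\pm\chi_t\,cb'\big(\mathbb E[d'\bar W_{t+\ell-1}X_t]-d'a_{\ell-1}\big)=0 .$$

The conditional variance of $\bar v_t$ is the same in both designs, and hence so are the second moments of $W^{(1)}$. Consequently

$$\mu=\bar\mu+\delta^2(\mu^*\pm\dot\mu)+O(\delta^3)$$

for a common vector $\mu^*$. The hypothesis gives $\nabla\Psi(\bar\mu)'(\mu^*\pm\dot\mu)=0$, and subtracting proves (7).

*Step 2: the variance.* Work in the linear economy. I use the following theorem of Gordin (1969). Let $\iota_t$ be stationary, ergodic, square integrable and $\mathcal F_{t+L}$-measurable, with $\sum_{j\ge0}\|\mathbb E[\iota_0\mid\mathcal F_{-j}]\|_2<\infty$. Then $T^{-1/2}\sum_{t=1}^T\iota_t\to_dN(0,\mathbb E\iota_*^2)$, where

$$\iota_*=\sum_{t}\big(\mathbb E[\iota_t\mid\mathcal F_0]-\mathbb E[\iota_t\mid\mathcal F_{-1}]\big).$$

The summability condition holds whenever $\iota_t$ is a state indicator times a centered polynomial of degree at most two in $(\boldsymbol y_{t-L},\dots,\boldsymbol y_{t+L})$, since the state is exogenous and $\Pi$ is stable. Hence $\hat\mu-\bar\mu=O_p(T^{-1/2})$. The delta method gives $\Phi(\hat\mu)-\Delta_h=T^{-1}\sum_t\iota_t+o_p(T^{-1/2})$, where $\iota_t$ is a sum of two such terms. The asymptotic variance is $\mathbb E\iota_*^2$.

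Define the martingale difference

$$\zeta_t=\sum_{\ell=0}^h\chi_{t-\ell}X_{t-\ell}\,\psi_{h-\ell}'Hu_t .$$

It satisfies $\mathbb E\zeta_0^2=V_h^{LP}$. By stationarity,

$$\mathbb E[\iota_*\zeta_0]=\sum_t\mathbb E[\iota_t\zeta_0]=\sum_t\mathbb E[\iota_0\zeta_t].$$

Condition on the paths of $X$ and the state, and integrate by parts in each $u_t$. The last sum becomes the derivative of $\mathbb E\iota_0$ at $\nu=0$ when every $u_t$ is shifted by $\nu\sum_\ell\chi_{t-\ell}X_{t-\ell}H'\psi_{h-\ell}$. By the definition of $\iota_0$, this is the derivative of $\Phi(\mu)$ along that shift.

The shift is the sum over $\ell$ of the perturbations in Step 1, with $c=HH'\psi_{h-\ell}$. By (7), the derivative equals that of $\Delta_h$, namely

$$\mathbb E\chi_0^2\sum_{\ell=0}^h|H'\psi_{h-\ell}|^2=V_h^{LP}.$$

Thus $\mathbb E[\iota_*\zeta_0]=\mathbb E\zeta_0^2=V_h^{LP}$, and the Cauchy–Schwarz inequality gives $\mathbb E\iota_*^2\ge V_h^{LP}$. ∎
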